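# Convergence and Condition-Free Rates of a Multiplicative Algorithm for Least Squares Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the convergence theorem for the multiplicative algorithm of Teng et al., which covers strictly convex least squares problems without upper bounds. For any box and any matrix without zero columns, we show that the iterates converge to a minimizer from every positive feasible point. For a bounded box in $N$ variables, we prove estimates that involve no singular value, error bound constant, or complementarity margin. The square roots of the successive decreases of the cost sum to at most $8N5^NR$, where $R$ measures the size of the data. If the numerator of the update is positive at the origin, the cost error is summable and is $O(1/t)$. The constant depends only on $N$, $R$, the starting point, and one ratio $\kappa$ computed directly from the data. The order $1/t$ is optimal among such bounds. Some dependence on $\kappa$ is necessary: without it, the best uniform exponent on bounded boxes is $2^{-\Theta(N)}$.

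## 1. Introduction

Many inverse problems lead to a linear system $Y=AX$, with $A\in\mathbb R^{M\times N}$, whose solution must respect known bounds. After a translation, the least squares (LS) formulation is

$$\min_{0\le X\le C}F(X)=\|AX-Y\|^2,\tag{1}$$

where $0<C_j\le+\infty$. We denote the optimal value by $F^*$.

Multiplicative algorithms solve (1) without a step size. For nonnegative data and $C=+\infty$, the classical example is the image space reconstruction algorithm

$$X_j^{t+1}=X_j^t\frac{(A^TY)_j}{(A^TAX^t)_j}.\tag{2}$$

Eggermont [2] proved its global convergence, and Han et al. [3] studied its local rate. Sha et al. [4] and Xiao and Chen [5] gave updates for data of mixed signs, with upper bounds also treated in [4].

Teng et al. [1] derived a surrogate-based update for arbitrary $A$ and $C$. They proved convergence, without a rate, when $F$ is strictly convex and $C=+\infty$, and they left the box-constrained case open.

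Two kinds of rates are known for related methods. Error bounds and Łojasiewicz inequalities give asymptotic rates for affine scaling [6], Hessian barrier methods [7], and entropic gradient methods [8]. Their constants depend on the conditioning of the instance. Methods with a fixed Bregman distance have $O(1/t)$ bounds without this dependence [9]. That argument does not apply directly to the update of [1], whose natural distance changes at every iteration. To our knowledge, no rate that is uniform in the conditioning has been published for this update with data of mixed signs.

In this paper, we analyze the algorithm of [1] without modifying it. We assume a positive feasible start and a matrix without zero columns.

1. Theorem 9 proves convergence for every box, without strict convexity.
2. Theorem 10, the main result, concerns bounded boxes. It bounds the length of every trajectory in terms of $N$ and the size of the data. When the ratio $\kappa$ in (10) is finite, it also gives an explicit $O(1/t)$ rate that is independent of the conditioning.
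3. Theorems 11 and 14 show that, on bounded boxes, the best rate that is also independent of $\kappa$ has an exponent that is positive but exponentially small in $N$.

Several ideas are borrowed. Theorem 9 uses an error bound argument in the spirit of [6]. The length estimate adapts the talweg method of D'Acunto and Kurdyka [10]; see [11, 12] for length estimates for gradient sequences. We combine it with the weighted Kullback–Leibler distance of [2] and the variable metric reasoning of [13]. Plateaus near minimizers over faces are familiar from mirror flows [14, 15]. Our lower bound uses geometric weights in the manner of Klee and Minty [16], and delays that compound from one plateau to the next, as in the lower bounds for potential games in [17].

## 2. Methodology

Vector inequalities are componentwise, $A_{*j}$ is the $j$th column of $A$, and $\mathbf 1$ is the vector of ones. The feasible box is denoted by $\Omega$.

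### 2.1. The Update Rule

Fix weights $w_1,w_2>0$ with $w_1+w_2=1$, and put $w=\min\{w_1,w_2\}$. Write $A=A^+-A^-$ and $-Y=Y^+-Y^-$ with $A^\pm,Y^\pm\ge0$. Any such splitting is allowed. The *standard splitting* uses the entrywise positive and negative parts. Define

$$B=\frac{w_2A^++w_1A^-}{\sqrt{w_1w_2}},\qquad b=\frac{w_2Y^++w_1Y^-}{\sqrt{w_1w_2}},$$

and

$$\begin{aligned}g(X)&=A^T(AX-Y)=\tfrac12\nabla F(X),\qquad h(X)=B^T(BX+b),\\ d(X)&=\frac{(A^+)^T(A^+X+Y^+)}{w_1}+\frac{(A^-)^T(A^-X+Y^-)}{w_2}.\end{aligned}\tag{3}$$

The scalar identity

$$\frac{pp'}{w_1}+\frac{qq'}{w_2}=(p-q)(p'-q')+\frac{(w_2p+w_1q)(w_2p'+w_1q')}{w_1w_2}\tag{4}$$

gives $d=g+h$. A superscript $t$ denotes evaluation at $X^t$. In this notation, equations (21) and (22) of [1] read as follows.

**Algorithm 1.** For $t=0,1,\ldots$ and all $j$, set

$$X_j^{t+1}=\min\Big\{C_j,\ X_j^t\frac{h_j^t}{d_j^t}\Big\}=\min\Big\{C_j,\ X_j^t\Big(1-\frac{g_j^t}{d_j^t}\Big)\Big\}.\tag{5}$$

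Coordinate $j$ is *truncated* at step $t$ if $X_j^th_j^t/d_j^t>C_j$. We write

$$\Delta^t=X^{t+1}-X^t,\qquad\delta_t=F(X^t)-F(X^{t+1}).$$

The following is assumed throughout.

**Assumption 2.** The starting point satisfies $0<X^0\le C$, and $A$ has no zero column.

### 2.2. The Surrogate

The next lemma records the surrogate of [1] and its consequences.

**Lemma 3.** *One has $d_j^t\ge\|A_{*j}\|^2X_j^t$ and $X^{t+1}\ge wX^t>0$. Whenever $X^t+\xi\in\Omega$,*

$$\delta_t\ge-2(g^t)^T\xi-\sum_j\frac{d_j^t}{X_j^t}\xi_j^2.\tag{6}$$

*Moreover,*

$$\delta_t\ge\sum_j|g_j^t\Delta_j^t|\ge\sum_j\frac{d_j^t}{X_j^t}(\Delta_j^t)^2\ge\|A\Delta^t\|^2+\|B\Delta^t\|^2.\tag{7}$$

*Proof.* Suppose that $X^t>0$. Keeping only the terms of $d_j$ that contain $X_j$ and using (4) gives the first claim. Dropping the negative terms of $g$ gives $g\le(1-w)d$, so $h\ge wd$ and $X^{t+1}\ge wX^t$.

By the Cauchy–Schwarz inequality, $(A^\pm\xi)_i^2\le(A^\pm X^t)_i\sum_jA^\pm_{ij}\xi_j^2/X_j^t$. Hence

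$$\|A\xi\|^2+\|B\xi\|^2=\frac{\|A^+\xi\|^2}{w_1}+\frac{\|A^-\xi\|^2}{w_2}\le\sum_j\frac{d_j^t}{X_j^t}\xi_j^2,\tag{8}$$

and therefore

$$F(X^t+\xi)\le F(X^t)+2(g^t)^T\xi+\sum_j\frac{d_j^t}{X_j^t}\xi_j^2.\tag{9}$$

The feasible minimizer of the right side is $\xi=\Delta^t$, which proves (6). By (5), $-g_j^t\Delta_j^t\ge d_j^t(\Delta_j^t)^2/X_j^t$. Together with (6) and (8), this proves (7). □

### 2.3. Bounded Boxes

When $C$ is finite, define

$$R^2=\|AC-Y\|^2+\|BC+b\|^2,\quad\Lambda=\max_j\ln\frac{C_j}{X_j^0},\quad\kappa=\max_j\frac{R\|B_{*j}\|}{(B^Tb)_j}.\tag{10}$$

Thus $\kappa$ is finite exactly when $h(0)>0$, and always $\kappa\le R/\min_ib_i$. For equal weights and the standard splitting, $B=|A|$ and $b=|Y|$. None of these quantities measures how close $A$ is to a singular matrix.

Rescaling the variables and dividing the data by $R$ commutes with (5) and preserves $\Lambda$ and $\kappa$. We call the problem *normalized* if $C=\mathbf 1$ and $R=1$. In that case, (4) and the nonnegativity of $A^\pm$ and $Y^\pm$ give, on $\Omega$,

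$$F\le1,\qquad\sum_jd_j\le1,\qquad\sum_jh_j\le1,\qquad\|A\xi\|\le\|\xi\|_\infty.\tag{11}$$

By duality, $\|A^Tr\|_1\le\|r\|$ for every $r$. In particular, $|g_j|\le1$.

## 3. Convergence

Since $F$ is convex, a feasible point is a minimizer if it satisfies the Kuhn–Tucker conditions

$$g_j(X)>0\ \Rightarrow\ X_j=0,\qquad g_j(X)<0\ \Rightarrow\ X_j=C_j.\tag{12}$$

We begin with five lemmas. The first holds for every box. In it, and in Theorem 9, $c$ denotes positive constants that may depend on the instance.

**Lemma 4.** *Let $e_t=F(X^t)-\lim_sF(X^s)$ and $H_t=(1+\|X^t\|)\delta_t$. Then $e_t\le cH_t^{2/3}$ for all large $t$.*

*Proof.* Since $e_t\le e_0$, it suffices to consider steps at which $H_t$ is below a small fixed threshold. Let $J$ be the set of truncated coordinates. By Lemma 3,

$$|g_j^t|(C_j-X_j^t)\le H_t,\qquad(C_j-X_j^t)^2\le cH_t\qquad(j\in J).$$

For $j\notin J$, we have $X_j^t(g_j^t)^2\le d_j^t\delta_t\le cH_t$. Let $I$ consist of those $j\notin J$ with $X_j^t\le|g_j^t|$, and let $E$ contain the remaining indices. Then

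$$X_j^t\le cH_t^{1/3},\quad X_j^t|g_j^t|\le cH_t^{2/3}\quad(j\in I),\qquad|g_j^t|\le cH_t^{1/3}\quad(j\in E).$$

Thus $X^t$ satisfies the linear equations

$$Z_I=0,\qquad Z_J=C_J,\qquad g_E(Z)=0\tag{13}$$

up to a residual of size $cH_t^{1/3}$. There are finitely many such systems, and the residual of an inconsistent one is bounded away from zero. For a small enough threshold, (13) therefore has a solution $Z$ with $\|Z-X^t\|\le cH_t^{1/3}$. It follows that

$$|F(Z)-F(X^t)|\le2\sum_j|g_j^t||Z_j-X_j^t|+\|A(Z-X^t)\|^2\le cH_t^{2/3}.$$

Two solutions of (13) have the same cost, because $F(Z')-F(Z)=(g(Z)+g(Z'))^T(Z'-Z)=0$. So $F(Z)$ belongs to a fixed finite set. Each value $f$ in this set satisfies $e_t\le|F(X^t)-f|$ for all large $t$. □

In Lemmas 5–8 the problem is normalized and $X^*$ is a minimizer. Define

$$\psi(X)=\sum_jX_j(1-X_j)g_j(X)^2,\qquad\mu(f)=\min\{\psi(X):X\in\Omega,\ F(X)=f\}.\tag{14}$$

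The function $\mu$ is lower semicontinuous on the interval $F(\Omega)$.

Besides Sard's theorem, we use two classical facts. Bézout's inequality bounds the number of nondegenerate solutions of a square polynomial system by the product of the degrees. The area formula states that

$$\int_\Gamma\varphi\,|dv|=\int_{\mathbb R}\sum_{P\in\Gamma:\,v(P)=a}\varphi(P)\,da$$

for a smooth function $v$ and a measurable $\varphi\ge0$ on a smooth curve $\Gamma$.

**Lemma 5.** *One has $\int_{F(\Omega)}\mu(f)^{-1/2}\,df\le4N5^N$.*

*Proof.* Consider a relatively open face of $\Omega$ whose set $E$ of free coordinates has size $k\ge1$. For $\eta\in\mathbb R^N$, let $\Gamma$ be the set of pairs $(X,\tau)$, with $X$ in this face and $\tau\in\mathbb R$, such that

$$\tau\nabla_EF(X)-\nabla_E\psi(X)=\eta_E.\tag{15}$$

These are $k$ equations of degree at most three in $k+1$ unknowns. By Sard's theorem, for almost every $\eta$ the right side is a regular value for every face. Fix such an $\eta$. Each $\Gamma$ is then a smooth curve, possibly empty or disconnected.

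Let $j\in E$. Almost every $a$ is a regular value of $X_j$ on $\Gamma$. For such $a$, the points of $\Gamma$ with $X_j=a$ are nondegenerate solutions of (15) and one linear equation, so there are at most $3^k$ of them. Hence

$$\int_\Gamma\frac{|dX_j|}{\sqrt{X_j(1-X_j)}}\le3^k\int_0^1\frac{da}{\sqrt{a(1-a)}}=3^k\pi.$$

Since $|dF|\le2\sum_{j\in E}|g_j||dX_j|$ and $|g_j|\le\sqrt{\psi/(X_j(1-X_j))}$, we obtain

$$\int_{\Gamma\cap\{\psi>0\}}\frac{|dF|}{\sqrt\psi}\le2\pi k3^k.\tag{16}$$

Exclude from $F(\Omega)$ the values at the vertices and the critical values of $F$ on the open faces. As shown after (13), there are finitely many of these. For any other $f$, let $X$ minimize $\psi(X)+\eta^TX$ on $\{X\in\Omega:F(X)=f\}$. On the open face containing $X$ we have $\nabla_EF(X)\ne0$, so the Lagrange multiplier rule gives (15) for some $\tau$. Also, $0<\psi(X)\le\mu(f)+\|\eta\|_1$.

Applying the area formula to $F$ and summing (16) over the faces gives

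$$\int_{F(\Omega)}\frac{df}{\sqrt{\mu(f)+\|\eta\|_1}}\le2\pi\sum_{k=1}^N\binom Nk2^{N-k}k3^k=6\pi N5^{N-1}\le4N5^N.$$

Let $\eta\to0$ and apply Fatou's lemma. □

Put $\mathrm{kl}(z,x)=z\ln(z/x)-z+x\ge0$, with $0\ln0=0$, and define

$$D_t(Z)=\sum_jh_j^t\,\mathrm{kl}(X_j^*,Z_j).$$

**Lemma 6.** *At every iteration,*

$$F(X^{t+1})-F^*\le2D_t(X^t)-2D_t(X^{t+1})+\delta_t.\tag{17}$$

*Proof.* Write $z=X_j^*$, $x=X_j^t$, and $x'=X_j^{t+1}$. From $\ln(x'/x)\ge1-x/x'$ we get

$$\mathrm{kl}(z,x)-\mathrm{kl}(z,x')\ge(x/x'-1)(x'-z).$$

If $j$ is not truncated, then $h_j^t(x/x'-1)=g_j^t$. If it is truncated, then $h_j^t(x/x'-1)\ge g_j^t$ and $x'-z=1-z\ge0$. Therefore

$$D_t(X^t)-D_t(X^{t+1})\ge(g^t)^T(X^{t+1}-X^*).$$

By convexity, $F(X^{t+1})-F^*\le2(g^t)^T(X^{t+1}-X^*)+\|A\Delta^t\|^2$. Now use (7). □

The last two lemmas serve the bound that does not involve $\kappa$. Let $r^t=AX^t-Y$. For $S\subseteq\{1,\ldots,N\}$, let $Z^S$ minimize $F$ over the feasible points supported in $S$, and put $r_S=AZ^S-Y$.

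**Lemma 7.** *Let $0<\rho\le1$. If $\|r^t-r_S\|\ge\rho$ for every $S$, then $\delta_t\ge\rho^5/64$.*

*Proof.* Take $S=\{j:X_j^t\ge\rho/3\}$. Let $\bar X$ agree with $X^t$ on $S$ and vanish elsewhere, and put $\xi=Z^S-\bar X$. By (11), $\|A(X^t-\bar X)\|\le\rho/3$, so $\|A\xi\|\ge2\rho/3$. The optimality of $Z^S$ gives $r_S^TA\xi\le0$. Since $r^t=r_S-A\xi+A(X^t-\bar X)$,

$$(g^t)^T\xi\le-\|A\xi\|^2+\frac\rho3\|A\xi\|\le-\frac{2\rho^2}9.$$

Furthermore, $X^t+\xi\in\Omega$ and $\sum_jd_j^t\xi_j^2/X_j^t\le3/\rho$. Applying (6) to $(2\rho^3/27)\xi$ gives $\delta_t\ge4\rho^5/243\ge\rho^5/64$. □

**Lemma 8.** *For $0<\epsilon<1$, put*

$$\gamma=\frac\epsilon{4N},\qquad\rho=\frac\gamma{3\cdot2^N},\qquad\sigma=\frac{\rho^5}{64}.$$

*If $F(X^s)-F^*>\epsilon$ and $\ell$ is an integer larger than $2(\Lambda+s\ln(1/w))/\gamma$, then $F(X^s)-F(X^{s+\ell})\ge\sigma$.*

*Proof.* Suppose that the decrease is less than $\sigma$, and let $v_t=\|r^t-r^s\|$ for $s\le t\le s+\ell$. For $t<s+\ell$, Lemma 7 places $v_t$ within $\rho$ of one of the $2^N$ numbers $\|r_S-r^s\|$, and (7) gives $v_{t+1}\le v_t+\rho$. The intervals $[v_t,v_t+\rho]$ with $t<s+\ell$ thus cover $[0,\max_tv_t]$ and lie in a union of $2^N$ intervals of length $3\rho$. Hence $v_t\le\gamma$, and so $|g_j^t-g_j^s|\le\gamma$ for all $j$.

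By convexity, some $j$ satisfies $g_j^s(X_j^s-X_j^*)>2\gamma$. If $g_j^s>0$, then $\delta_s\ge X_j^s(g_j^s)^2\ge4\gamma^2>\sigma$, a contradiction.

If $g_j^s<0$, then $|g_j^s|(1-X_j^s)>2\gamma$ and $g_j^t\le g_j^s/2\le-\gamma$ throughout. Thus $X_j^{t+1}\ge\min\{1,(1+\gamma)X_j^t\}$. Since $X_j^s\ge e^{-\Lambda}w^s$ and $1+\gamma\ge e^{\gamma/2}$, we have $X_j^{s+\ell}=1$. By (7), the cost has decreased by at least $|g_j^s|(1-X_j^s)/2>\gamma>\sigma$, again a contradiction. □

We now prove the three convergence theorems.

**Theorem 9.** *Under Assumption 2, for any bounded or unbounded box, $\{X^t\}$ has finite length and converges to a minimizer of (1).*

*Proof.* Lemma 3 gives $\|\Delta^t\|\le c\sqrt{\delta_t}$. If $e_t=0$, the sequence is constant from then on. Otherwise, for large $t$, Lemma 4 and concavity give

$$\frac{\|\Delta^t\|}{\sqrt{1+\|X^t\|}}\le c\frac{\delta_t}{\sqrt{H_t}}\le c\frac{e_t-e_{t+1}}{e_t^{3/4}}\le c\big(e_t^{1/4}-e_{t+1}^{1/4}\big).$$

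The left side is therefore summable. It dominates $\sqrt{1+\|X^{t+1}\|}-\sqrt{1+\|X^t\|}$, so the iterates are bounded. Consequently $\sum_t\|\Delta^t\|<\infty$, and $X^t$ converges to some $X^\infty\in\Omega$.

The denominators $d_j^t$ are bounded. If $g_j(X^\infty)>0$, then eventually $X_j^{t+1}\le(1-c)X_j^t$, so $X_j^\infty=0$. If $g_j(X^\infty)<0$, then eventually $X_j^{t+1}\ge\min\{C_j,(1+c)X_j^t\}$. Positivity and boundedness then force $X_j^\infty=C_j$. Thus (12) holds. □

**Theorem 10.** *Under Assumption 2, if $C$ is finite, then*

$$\sum_{t\ge0}\sqrt{F(X^t)-F(X^{t+1})}\le8N5^NR.\tag{18}$$

*The same bound holds for the length of $\{X^t\}$ in the norm $(\sum_j\|A_{*j}\|^2\xi_j^2)^{1/2}$. If in addition $\kappa<\infty$, then for every $t\ge1$,*

$$t\,\big(F(X^t)-F^*\big)\le\sum_{s\ge1}\big(F(X^s)-F^*\big)\le(2\Lambda+3)R^2\exp\big(8N5^N\kappa\big).\tag{19}$$

*Proof.* Normalize the problem. We first show that $\psi\le4\delta_t$ on the whole segment from $X^t$ to $X^{t+1}$.

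For every $j$, we have $X_j^t(1-X_j^t)|g_j^t|\le|\Delta_j^t|$. This follows from $d_j^t\le1$ if $j$ is not truncated, and from $|g_j^t|\le1$ if it is. A point $Z$ of the segment satisfies $Z_j(1-Z_j)\le X_j^t(1-X_j^t)+|\Delta_j^t|$. Hence, by (7),

$$\sum_jZ_j(1-Z_j)(g_j^t)^2\le2\sum_j|g_j^t\Delta_j^t|\le2\delta_t.$$

Also, $\|g(Z)-g^t\|\le\|A\Delta^t\|\le\sqrt{\delta_t}$. The triangle inequality gives $\sqrt{\psi(Z)}\le(\sqrt2+\frac12)\sqrt{\delta_t}\le2\sqrt{\delta_t}$.

On the segment, $F$ takes every value between $F(X^{t+1})$ and $F(X^t)$. Thus $\mu\le4\delta_t$ at all these values, and

$$\sqrt{\delta_t}\le2\int_{F(X^{t+1})}^{F(X^t)}\mu(f)^{-1/2}\,df.$$

Summing and using Lemma 5 proves (18). The statement about length follows from Lemma 3.

Now let $\kappa<\infty$. By (7) and $h^t\ge B^Tb$,

$$h_j^{t+1}-h_j^t=B_{*j}^TB\Delta^t\le\|B_{*j}\|\sqrt{\delta_t}\le\kappa\sqrt{\delta_t}\,h_j^t.$$

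Hence $D_{t+1}\le(1+\kappa\sqrt{\delta_t})D_t$. Put

$$V_t=2D_t(X^t)+F(X^t)-F^*,\qquad\Pi_t=\prod_{s<t}\big(1+\kappa\sqrt{\delta_s}\big).$$

Then (17) yields

$$\frac{F(X^{t+1})-F^*}{\Pi_t}\le\frac{V_t}{\Pi_t}-\frac{V_{t+1}}{\Pi_{t+1}}.$$

By (18), $\Pi_t\le\exp(8N5^N\kappa)$. Since $\mathrm{kl}(X_j^*,X_j^0)\le\Lambda+1$, (11) gives $V_0\le2\Lambda+3$. Summation proves the second inequality in (19). The first follows from monotonicity. □

**Theorem 11.** *Under Assumption 2, if $C$ is finite, then for every $t\ge1$,*

$$F(X^t)-F^*\le c_{N,w}R^2\Big(\frac{1+\Lambda}t\Big)^{1/(2^N+25)},\tag{20}$$

*where $c_{N,w}$ depends only on $N$ and $w$. The value $\kappa=\infty$ is allowed.*

*Proof.* Normalize, fix $0<\epsilon<1$, and take $\sigma$ from Lemma 8. Starting from $s=0$, advance $s$ by the following rules as long as $F(X^s)-F^*>\epsilon$.

If $|F(X^s)-\|r_S\|^2|\ge\sigma/2$ for every $S$, advance by one. All residuals have norm at most one, so $\|r^s-r_S\|\ge\sigma/4$ for every $S$. Lemma 7 gives $\delta_s\ge2^{-16}\sigma^5$. This case therefore occurs $O(\epsilon^{-25})$ times.

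Otherwise, choose $S$ with $|F(X^s)-\|r_S\|^2|<\sigma/2$ and advance by the least $\ell$ allowed in Lemma 8. The cost falls below $\|r_S\|^2-\sigma/2$, so this $S$ is never chosen again. This case occurs at most $2^N$ times, and each occurrence multiplies $1+\Lambda+s$ by $O(1/\epsilon)$.

The error is thus at most $\epsilon$ after $O((1+\Lambda)\epsilon^{-2^N-25})$ iterations, with a constant depending only on $N$ and $w$. Together with $F\le1$, this proves (20). □

If $C$ has infinite entries, Theorem 9 provides a finite $U\le C$ with $X^t\le U$ for all $t$. Replacing $C$ by $U$ changes neither the iterates nor $F^*$. Theorems 10 and 11 then apply with (10) computed from $U$. We do not claim a bound on $U$ that is independent of the conditioning.

## 4. Examples Showing the Limits of the Rates

The examples use the standard splitting, $C=\mathbf 1$, $X^0=\frac12\mathbf 1$, and arbitrary fixed weights. Each displayed square corresponds to one row of $AX-Y$, with any positive coefficient absorbed into that row.

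### 4.1. The Order $1/t$ Is Optimal

For an integer $T\ge1$, take

$$F(X)=(X_1-X_2+1)^2+(X_2-X_1+1)^2+\frac{X_1^2}T+\frac{X_2^2}T.$$

Here $F^*=2$, and $R$ and $\kappa$ are bounded independently of $T$. By symmetry, $X_1^t=X_2^t=x_t\le1/2$. Since $g_j^t=x_t/T$ and $d_j^t\ge1$, we have $x_{t+1}\ge x_t-1/(4T)$. Thus $x_T\ge1/4$ and

$$F(X^T)-F^*\ge\frac1{8T}.$$

No bound in terms of $N$, $R$, $\Lambda$, and $\kappa$ can therefore be $o(1/t)$.

### 4.2. The Dependence on $\kappa$ Is Necessary

We construct a strictly convex problem on which the algorithm runs through a binary counter. Each increment takes much longer than the preceding one.

**The cost function.** Fix $n\ge1$, and put $\omega_k=100^{-k}$, $\omega=\omega_{n+1}$, and $\theta=\omega/20$. Fix $\nu>0$ sufficiently small in terms of $n$, and let $K\to\infty$. All $O(\cdot)$ and $o(\cdot)$ estimates are uniform in time, with $n$, $\nu$, and the weights fixed. We write $p\approx q$ if $|p-q|\le c_n\nu$ for large $K$, where $c_n$ depends only on $n$.

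Let $\xi$ consist of the following $4n+3$ variables:

- pairs $(x_{ki},y_{ki})$, for $1\le k\le n$ and $i\in\{0,1\}$;
- two variables $z_0,z_1$, which hold the last digit;
- a timer $s$, which initializes the counter.

Put $\bar x_0=0$, $\bar x_k=x_{k0}+x_{k1}$, $z=z_0+z_1$, $\chi_1(v)=v$, $\chi_0(v)=1-v$, and

$$m_{ki}=\frac{x_{ki}-2y_{ki}}\nu+1-2z.$$

Define

$$\begin{aligned}\Phi={}&\sum_{k,i}\omega_k\big(x_{ki}+1-3\chi_i(\bar x_{k-1})\big)^2\\&+\omega\sum_i\big(z_i+\theta-(2+\theta)\chi_i(\bar x_n)\big)^2+\nu\sum_{k,i}m_{ki}^2,\\G={}&\Phi+\Big(K^2s+K^{-1}\Big(\sum_{k,i}y_{ki}+\omega\theta z\Big)\Big)^2+(s+K^5)^2.\end{aligned}\tag{21}$$

The rows of $\Phi$ and the last row of $G$ form a nonsingular triangular system, so $G$ is strictly convex.

Further rows control the speeds of the variables. Let $\beta_j=K^2$ for the variables $x_{ki}$ and $y_{ki}$, let $\beta_j=K^{2n+5}$ for $z_0$ and $z_1$, and let $\beta_j=K^{3n+12}$ for $s$. Let $L\xi+\beta$ be the vector whose entries are all the $\xi_j+\beta_j$ and the one additional entry $K^{n+2}z+\sum_kK^{1-k}\bar x_k$. With $\alpha=\sqrt{w_1w_2}$ and $\alpha'=\sqrt{w_1/w_2}$, set

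$$\begin{aligned}F(\xi',\xi'')={}&G(\xi')+G(\xi'')+\|\alpha L(\xi'-\xi'')+\alpha'\beta\|^2\\&+\|\alpha L(\xi''-\xi')+\alpha'\beta\|^2.\end{aligned}\tag{22}$$

This problem is strictly convex, with $N=8n+6$ and $R^2=O(K^{6n+24})$.

**The dynamics.** By symmetry, $\xi'=\xi''=\xi$ at every iteration. At such points $F=2G+\text{const}$, and each copy has $g=\frac12\nabla G$. By (3), the last two terms of (22) contribute

$$L^T(w_2L\xi+\beta)+w_1L^TL\xi=L^T(L\xi+\beta)$$

to the denominator. The rows of $G$ contribute $O(K^5)$ for $s$ and $O(K)$ for the other variables. Thus $d_j=(1+o(1))\beta_j\phi_j$, where

$$\phi_j=1+K^{n+1-k}z\ \text{ for the variable }x_{ki},\qquad\phi_j=1\ \text{ otherwise}.$$

Since $g_j/d_j=o(1)$, the *depth* $u_j=\beta_j\ln(1/\xi_j)$ satisfies

$$u_j^{t+1}=\max\{0,\ u_j^t+(1+o(1))g_j^t/\phi_j^t\}.\tag{23}$$

We write $g[v]$ and $u[v]$ for the components belonging to a variable $v$.

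**The initial stage.** Put $T_0=K^{3n+8}/2$ and $t_*=\lceil7K^{3n+7}\ln K\rceil=o(T_0)$. Since $s^{t+1}=s^t(1-(1+o(1))K^{-3n-7})$, we have

$$\sum_{t<t_*}Ks^t=(1+o(1))T_0,\qquad s^t\le K^{-6}\quad(t\ge t_*).$$

Moreover, $g[x_{ki}]=O(1)$, $g[y_{ki}]=Ks+O(1)$, and $g[z_i]=\omega\theta Ks+O(1)$. By (23), at time $t_*$,

$$u[x_{ki}]=o(T_0),\quad u[y_{ki}]=(1+o(1))T_0,\quad u[z_i]=(\omega\theta+o(1))T_0.\tag{24}$$

From now on $t\ge t_*$, and the word "variable" excludes $s$. We have $G=K^{10}+\Phi+o(1)$ and

$$\begin{aligned}g[x_{ki}]&=f_{ki}+m_{ki},\qquad g[y_{ki}]=-2m_{ki}+o(1),\\g[z_i]&=\omega\big(z_i+\theta-(2+\theta)\chi_i(\bar x_n)\big)-2\nu\sum_{k,l}m_{kl}+o(1),\end{aligned}\tag{25}$$

where

$$\big|f_{ki}-\omega_k\big(x_{ki}+1-3\chi_i(\bar x_{k-1})\big)\big|\le0.3\,\omega_k.\tag{26}$$

Indeed, each bracket in the first two sums of $\Phi$ has absolute value at most five on the box, so the next level contributes at most $30\omega_{k+1}$. In particular, $|f_{ki}|<0.1$.

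Call a step *quiet* if $\delta_t\le K^{-3n-7}$. The cost decreases by only $O(1)$ after $t_*$, so there are $o(T_0)$ other steps. Their total effect on any depth is $o(T_0)$.

Call a variable *low* if it is at most $K^{-n-1}$. A variable whose depth is at least a fixed positive multiple of $T_0$ is low. An untruncated variable satisfies $\xi_jg_j^2\le d_j\delta_t$, with $d_j=O(K^{2n+5})$. Hence, at a quiet step, every variable satisfies at least one of

$$\xi_j\text{ is low};\qquad g_j=o(1);\qquad\xi_j=1-o(1)\text{ and }g_j<0.\tag{27}$$

**Lemma 12.** *At a quiet step, $-4\le m_{ki}\le1+o(1)$ and $x_{ki}\approx2y_{ki}$. There are digits $a_1,\ldots,a_{n+1}\in\{0,1\}$, with $a_0=0$, such that:*

1. *$x_{ki}\approx a_k$ if $i=a_{k-1}$, and $x_{ki}\approx0$ otherwise;*
2. *$f_{ki}\le-2\omega$ if $i=a_{k-1}$, and $f_{ki}\ge2\omega$ otherwise;*
3. *$z_{1-a_n}$ is low, and $g[z_{1-a_n}]\approx\omega\theta$;*
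4. *if $a_{n+1}=0$, then $z_{a_n}$ is low and $g[z_{a_n}]\approx-2\omega$; if $a_{n+1}=1$, then $z_{a_n}=1-o(1)$.*

*The binary number $a_1\cdots a_{n+1}$ is nondecreasing along the quiet steps.*

*Proof.* If $m_{ki}\ge1$, then $g[x_{ki}]\ge0.9$, so $x_{ki}$ is low and $m_{ki}\le1+o(1)$. If $m_{ki}\le-1$, then $y_{ki}$ is low and $m_{ki}\ge-3-o(1)$. This proves the bounds on $m_{ki}$, and hence $x_{ki}\approx2y_{ki}$. In particular, $y_{ki}$ is not close to one. By (27), either $y_{ki}$ is low or $m_{ki}=o(1)$.

Suppose inductively that $\bar x_{k-1}\approx a_{k-1}$. Then (26) gives statement 2. If $y_{ki}$ is low, then $x_{ki}\approx0$. Otherwise $g[x_{ki}]=f_{ki}+o(1)$, so either $x_{ki}$ is low, or $i=a_{k-1}$ and $x_{ki}=1-o(1)$. This defines $a_k$ and proves statement 1.

By (25), $g[z_{a_n}]\approx\omega(z_{a_n}-2)$ and $g[z_{1-a_n}]\approx\omega(z_{1-a_n}+\theta)$. Statements 3 and 4 follow from (27). Finally,

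$$\Phi\approx\text{const}-3\sum_{k=1}^{n+1}\omega_ka_k.\tag{28}$$

A smaller binary number raises the right side by at least $2\omega$. Since $G$ is nonincreasing, the number cannot decrease. □

Denote the *state* at a quiet step by $(c,a_{n+1})$, where $c$ is the integer with digits $a_1\cdots a_n$. The pair $(k,i)$ is *blocked* if $i\ne a_{k-1}$. Otherwise it is *on* if $a_k=1$ and *waiting* if $a_k=0$. Neither variable of a pair that is on is low. If $c$ increases, the first digit that changes shows that some waiting pair has turned on.

**Lemma 13.** *For each $c=0,\ldots,2^n-1$, there are a quiet step $t_c$ with state $(c,0)$ and a number $T_c\ge T_0$ such that, at $t_c$, all depths are $O(T_c)$ and*

$$u[y_{ki}]\ge\omega T_c\ \text{ for all waiting pairs},\qquad\tfrac12\omega\theta T_c\le u[z_{a_n}]\le2\omega\theta T_c.\tag{29}$$

*The next state is $(c,1)$. If $c<2^n-1$ and $k$ is the position of the last zero digit of $c$, then $t_{c+1}\ge T_{c+1}=\Theta(K^{n+1-k}T_c)$.*

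*Proof.* For $c=0$, take the first quiet step at or after $t_*$. By (24), all $y_{ki}$ and $z_i$ are low there, so the state is $(0,0)$ and the required bounds hold. Suppose now that $t_c$ and $T=T_c$ have been found.

*The state $(c,0)$.* Let $t'$ be the first later quiet step with a different state. At each quiet step in $[t_c,t')$, all $\phi_j$ equal $1+o(1)$, and $u[z_{a_n}]$ decreases by an amount between $\omega$ and $3\omega$. Hence $t'-t_c\le3\theta T$.

The depth of a waiting $y$ falls by at most three per quiet step. Through time $t'$, it therefore remains at least $\omega T-9\theta T-o(T)\ge\omega T/2$. No waiting pair is on at $t'$, so the new state is $(c,1)$.

Thus $u[z_{a_n}]=o(T)$ at $t'$, and (29) shows that at least $\theta T/7$ quiet steps have occurred. At each of them, every waiting pair has $y$ low, so $m\ge1-o(1)$ and $u[x]$ grows by at least $1/3$. At time $t'$ all depths are still $O(T)$, and

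$$u[x_{ki}]\ge\theta T/22\quad\text{for all waiting pairs}.\tag{30}$$

*The state $(c,1)$.* Assume that $c<2^n-1$, and let $t''$ be the first quiet step after $t'$ with a different state. At the quiet steps in $[t',t'')$, we have $z=1+o(1)$. By (25) and (27), each pair $(x,y)$ that is not on falls into one of two cases.

(A) The variable $x$ is low. Then $m\le-1+o(1)$, so $y$ is low and $m=-1+o(1)$. Hence $g[y]=2+o(1)$ and $-2\le g[x]\le-1/2$.

(B) The variable $x$ is not low. Then $g[x]=o(1)$ and $g[y]=2f+o(1)$. For a blocked pair, $g[y]\ge3\omega$. For a waiting pair, $g[y]\le-3\omega$, and $m>0$ gives $x\ge\nu/2$.

Let $k$ be the position of the last zero digit of $c$, and put $P=K^{n+1-k}$. Call the waiting pair at level $k$ the *carry pair*. For this pair, $\max\{u[x],K^2\ln K\}$ decreases by at least $1/(3P)$ in case (A) and is unchanged in case (B). So (A) occurs $O(PT)$ times. Its depth $u[y]$ grows by $O(1)$ in case (A) and decreases by at least $2\omega$ in case (B). So (B) also occurs $O(PT)$ times. Thus $t''$ is finite, and $T':=t''-t'=O(PT)$.

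Every other waiting pair has level less than $k$. By (23), its depth $u[x]$ changes by $O(T'/(KP))+o(T)=o(T)$. By (30), this $x$ remains low through time $t''$. The carry pair must therefore be on at $t''$. Its depth $u[x]$ has fallen from at least $\theta T/22$ to $o(T)$, by $O(1/P)$ per quiet step. Hence $T'=\Theta(PT)$, and in particular $T=o(T')$.

For each blocked pair, and each waiting pair other than the carry pair, $u[y]$ grows by at least $2\omega$ per quiet step. These pairs have $u[y]\ge\omega T'$ at $t''$, so none is on. Similarly, statement 3 of Lemma 12 gives

$$\tfrac12\omega\theta T'\le u[z_{1-a_n}]\le2\omega\theta T'\quad\text{at }t''.\tag{31}$$

*The new state.* The first changed digit is $a_k$, which becomes one. If $k<l\le n$ and digit $l-1$ has changed, then it now selects a previously blocked pair at level $l$. That pair is not on, so digit $l$ changes from one to zero. By induction, digit $n$ has changed, and (31) shows that the last digit is zero. The state is therefore $(c+1,0)$.

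Each new waiting pair was either blocked or waiting, and is not the carry pair. So (29) holds with $t_{c+1}=t''$ and $T_{c+1}=T'$. All depths are $O(T')$ by (23). □

**Theorem 14.** *Fix $n\ge1$ and the weights, and put $q_n=2^{n+1}/(6n+25)$. For every sufficiently small $\epsilon>0$, there is a strictly convex problem (1), with $N=8n+6$ and $C=\mathbf 1$, such that the standard splitting has $\kappa\le1/\epsilon$ and Algorithm 1, started from $\frac12\mathbf 1$, satisfies*

$$F(X^t)-F^*>\epsilon R^2\qquad\text{for all }t\le\epsilon^{-q_n}.\tag{32}$$

*Proof.* Use (22) with $\epsilon=K^{-6n-25}$. Exactly $2^{k-1}$ values of $c$ have their last zero digit in position $k$, and

$$\sum_{k=1}^n2^{k-1}(n+1-k)=2^{n+1}-n-2.$$

By Lemma 13, $t_{2^n-1}\ge T_{2^n-1}=\Theta(K^{2^{n+1}+2n+6})$. For large $K$, this exceeds $K^{2^{n+1}}=\epsilon^{-q_n}$.

The state $(2^n-1,1)$ is reached after $t_{2^n-1}$. By (28) and monotonicity, the error is at least $\omega$ up to time $t_{2^n-1}$. Since $\epsilon R^2=O(1/K)$, (32) follows.

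Finally, $\|B_{*j}\|\le R$ and $h_j(0)=(1+o(1))\beta_j\ge1$, so $\kappa\le R^2\le1/\epsilon$. □

Suppose that a bound $F(X^t)-F^*\le c_{N,w,\Lambda}\,\kappa^pR^2t^{-a}$ holds for all problems with $N=8n+6$, where $p\ge0$ and $a>0$. Letting $\epsilon\to0$ in (32) gives

$$a\,q_n\le1+p.$$

For $a=1$, the constant in (19) cannot be replaced by a polynomial in $\kappa$ of degree less than $q_n-1$. For $p=0$, this inequality and Theorem 11 place the supremum $a_N$ of the uniform exponents in the range

$$\frac1{2^N+25}\le a_N\le\frac{6n+25}{2^{n+1}}.$$

Adding independent terms $(X_j-\frac12)^2$ covers the intermediate dimensions, so $a_N=2^{-\Theta(N)}$.

## 5. Conclusion

From a positive feasible point, the multiplicative algorithm of [1] converges for every box and every matrix without zero columns. This answers the question left in [1] and removes the assumption of strict convexity. On bounded boxes, the length of the trajectory is bounded independently of the conditioning. When $\kappa$ is finite, the error also obeys a uniform bound of the optimal order $1/t$. If no dependence on $\kappa$ is allowed, the best exponent is exponentially small in the dimension.

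The constant in (19) is very large, and we have not determined its exact growth. It is exponential in $\kappa$, while Theorem 14 forces only a power of $\kappa$ whose degree is exponential in $N$. Closing this gap remains open.
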